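\documentclass{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\cR}{\mathcal{R}}

\begin{document}
\title[Decomposability of higher order]{Decomposability of higher order: the poverty and inequality indices that can be recovered from unions of few subgroups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The global value of a weighted poverty index is not determined by its values in the subgroups. We ask when it can be recovered exactly, by any rule, from computations on unions of at most $r$ subgroups. Each union may report finitely many statistics that are analytic in the population frequencies. For every $r$, we prove that recovery is possible if and only if the index is a function of finitely many expectations of $U$-statistics of degree at most $r$. This fails if analyticity is replaced by infinite differentiability. For $r=2$ we also treat, without smoothness, a single index reported with decomposable statistics such as headcounts or means. It must be a transform of a quadratic functional or of a ratio of two decomposable indices. This gives a pairwise version of Shorrocks' aggregation theorem which admits the Gini coefficient. Finally, the Kakwani index of parameter $k$ needs unions of $k+1$ subgroups when $k$ is an integer, and no fixed number suffices otherwise.
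\end{abstract}

\maketitle

\section{Introduction}

This paper deals with the exact recovery of a global index from local computations. Let a population consist of $K$ subgroups with shares $p_i$ and income distributions $G_i$, so that its distribution is $G=\sum_ip_iG_i$. The gap of decomposability of an index $J$ is
\[
gd=J(G)-\sum_{i=1}^Kp_iJ(G_i).
\]
When the gap vanishes, separate teams can study the subgroups and the national figure follows from their reports. It does not vanish for the indices of Sen \cite{sen}, Shorrocks \cite{sh95} and Kakwani \cite{kak}. Haidara and Lo \cite{hl} proposed to keep these indices and to estimate the gap by confidence intervals. Their estimator, however, is computed from the pooled sample of all $K$ subgroups.

Full pooling is not always needed. Let $gd_{ij}$ be the gap of the population formed by subgroups $i$ and $j$ alone. For the Shorrocks index,
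\begin{equation}\label{pairgap}
gd=\sum_{i<j}(p_i+p_j)^2\,gd_{ij}.
\end{equation}
This suggests measuring the lack of decomposability of an index by the number $r$ of subgroups that must be pooled at a time. We determine which indices are recoverable at each level $r$, with no assumption on the form of the rule. They are those built from finitely many averages over $r$-tuples of individuals.

The level $r=1$ is classical. Shorrocks \cite{sh84} showed that an inequality index determined by subgroup sizes, means and index values is a transform of an additively decomposable one. Foster and Shorrocks \cite{fs} proved the corresponding theorem for poverty. Pairwise formulas for the Gini coefficient appear in \cite{pyatt,dagum}, and Ebert \cite{ebert} characterized the measures obeying a prescribed additive formula of this kind. For recent work on the decomposition of the Gini coefficient, see \cite{hs,kom}.

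Two other sources are close to our arguments. First, Chew, Epstein and Segal \cite{ces91,ces94} derived quadratic functionals, and the ratio means of Chew \cite{chew}, from axioms on mixtures of lotteries. In particular, \cite{ces94} reaches the same two families as our Theorem \ref{t2}. For fully monotone indices with no auxiliary statistics, we claim only the link with aggregation. The new part of that theorem is the case with auxiliary statistics, which is the one containing the Sen and Gini indices. Second, Theorem \ref{t1} uses an algebraic lemma of Erman, Sam and Snowden \cite{ess}, which grew out of the work of Ananyan and Hochster \cite{ah}. We know of no earlier characterization for general $r$.

Section \ref{s2} recalls the indices, and Section \ref{s3} defines decomposability of order $r$. The results are stated in Section \ref{s4}, illustrated in Section \ref{s5} and proved in Section \ref{s6}. Section \ref{s7} concludes, and Section \ref{s8} contains a counterexample.

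\section{A brief reminder on poverty measures}\label{s2}

Let $X$ be a set of possible incomes. We work with finitely supported distributions on $X$, which include all empirical distributions. For a function $a$ on $X$, write $a(G)=\int a\,dG$. These functionals are the decomposable indices. With a poverty line $Z$, they include the headcount $H=G(Z)$ and the Foster--Greer--Thorbecke class \cite{fgt}.

The weighted indices that we consider are two subfamilies of the General Poverty Index of \cite{hl}. Let $X=[0,\infty)$, let $w$ be continuous on $[0,1]$, and put $\psi(x)=\int_0^xw$. Define
\begin{align}
J_w(G)&=\int_0^Hw\Big(\frac sH\Big)\frac{Z-G^{-1}(s)}Z\,ds=H\int_0^1\psi\Big(\frac{G(Zt)}H\Big)dt,\label{jw}\\
J^*_w(G)&=\int_0^Hw(s)\frac{Z-G^{-1}(s)}Z\,ds=\int_0^1\psi(G(Zt))\,dt.\label{jws}
\end{align}
The Kakwani index is $J_w$ with $w(s)=(k+1)(1-s)^k$, and $k=1$ gives the Sen index. The Shorrocks index is $J_w^*$ with $w(s)=2(1-s)$.

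A \emph{polynomial functional of degree at most $r$} is a map
\[
P(G)=\int\cdots\int\varphi(y_1,\dots,y_r)\,dG(y_1)\cdots dG(y_r),\qquad \varphi:X^r\to\R .
\]
These are the expectations of $U$-statistics of degree at most $r$ \cite{halmos,hoeff}.

\section{Decomposability of order $r$}\label{s3}

Fix $d\ge0$ auxiliary functions $L=(L_1,\dots,L_d)$ on $X$, with $1,L_1,\dots,L_d$ linearly independent. Let $\D$ be the convex set of finitely supported $G$ for which $L(G)$ is interior to the convex hull of $L(X)$. When $L$ is the headcount, this is the usual condition $0<H<1$. It is no restriction when $d=0$, or when $L$ is the mean on $X=(0,\infty)$.

An \emph{index} is a map $J:\D\to\R$. A \emph{report} is a map $T:\D\to\R^m$ with $m$ finite. For a nonempty set $S$ of subgroups, put
\[
p_S=\sum_{i\in S}p_i,\qquad G_S=p_S^{-1}\sum_{i\in S}p_iG_i .
\]
We say that $T$ \emph{has order $r$} if, for every $K$, all positive shares $p_i$ and all $G_i,G_i'\in\D$,
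\[
T(G_S)=T(G'_S)\ \text{ for } 1\le|S|\le r
\quad\Longrightarrow\quad
T\Big(\sum_ip_iG_i\Big)=T\Big(\sum_ip_iG'_i\Big).
\]
Thus some rule gives the global report from the shares and the reports of unions of at most $r$ subgroups. The rule need not be additive, monotone or continuous. An index $J$ \emph{has order $r$ given $L$} if the report $(J,L)$ has order $r$.

A polynomial functional $P$ of degree at most $r$ has order $r$. Indeed, $f(S)=p_S^rP(G_S)$, with $f(\emptyset)=0$, is a polynomial of degree at most $r$ in the indicator vector of $S$. For any such $f$ and $K>r$, M\"obius inversion gives
\begin{equation}\label{mob}
f(\{1,\dots,K\})=\sum_{1\le|S|\le r}(-1)^{r-|S|}\binom{K-|S|-1}{r-|S|}f(S).
\end{equation}
Our results are converses to this observation.

\section{The results}\label{s4}

For finite $A\subset X$, let $\Delta_A$ be the simplex of distributions on $A$. The following hypotheses require no regularity in the incomes themselves.

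\begin{itemize}
\item[(HA)] For each finite $A$, the restriction of $T$ to $\D\cap\Delta_A$ extends to a real-analytic function of the probabilities on a neighbourhood of this set.
\item[(HC)] For each finite $A$, $J$ is continuous on $\D\cap\Delta_A$.
\item[(HM)] There is a finitely supported signed measure $e\neq0$, of total mass zero and with $L(e)=0$, such that $t\mapsto J(G+te)$ is strictly increasing wherever it is defined.
\end{itemize}

For a poverty index, (HM) holds with $e=\delta_y-\delta_{y'}$, $y<y'<Z$, by the monotonicity axiom. For an inequality index, it holds with a mean-preserving spread $e$.

\begin{theorem}\label{t1}
Let $r\ge1$, and let $T$ be a report of order $r$ satisfying (HA). Then there are finitely many polynomial functionals $P_1,\dots,P_s$ of degree at most $r$, and a function $f$, such that
\[
T(G)=f(P_1(G),\dots,P_s(G))\qquad\text{for all }G\in\D .
\]
Consequently, an arbitrary index is a function of some report of order $r$ satisfying (HA) if and only if it is a function of finitely many polynomial functionals of degree at most $r$.
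\end{theorem}

\begin{remark}
The same functionals serve for all supports, and hence for all sample sizes. The theorem is false with $C^\infty$ in place of analytic, already for $r=2$; see Section \ref{s8}.
\end{remark}

For one index and $r=2$, continuity is enough and the solutions can be listed.

\begin{theorem}\label{t2}
Let $J$ satisfy (HC) and (HM). Then $J$ has order $2$ given $L$ if and only if $J(G)=h(R(G),L(G))$, where $h$ is strictly increasing in its first argument and
\[
R(G)=\iint\varphi(x,y)\,dG(x)\,dG(y)\qquad\text{or}\qquad R(G)=\frac{a(G)}{b(G)} .
\]
In the second case $b(G)\ge0$ and $(a(G),b(G))\ne(0,0)$ on $\D$, and $R$ takes values in $[-\infty,\infty]$.
\end{theorem}

The next statement is the pairwise counterpart of the theorem of \cite{sh84}. In it, $Y$ and $Y'$ are independent incomes with law $G$, each divided by the mean of $G$.

\begin{corollary}\label{cor}
Let $X=(0,\infty)$. Let $J$ be scale invariant, strictly increasing under mean-preserving spreads, and jointly continuous in the atoms and their probabilities. Then $J$ has order $2$ given the mean if and only if it is a strictly monotone function of one of
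\[
\E\,\varphi(Y,Y'),\qquad \frac{\E\,Y^\alpha}{\E\,Y^\beta},\qquad\frac{\E\,Y^\alpha\log Y}{\E\,Y^\alpha}.
\]
Here $\alpha,\beta\in\R$, the kernel $\varphi$ is continuous and symmetric, and for each $s>0$ the function $\varphi(sx,sy)-s^\alpha\varphi(x,y)$ is a linear combination of $1$, $x+y$ and $xy$.
\end{corollary}

The weighted indices need not be analytic, but their order can be found exactly.

\begin{theorem}\label{t3}
Let $J$ be given by \eqref{jw} or \eqref{jws}, let $L$ be the headcount, and let $r\ge1$. The following are equivalent.
\begin{itemize}
\item[(i)] $J$ has order $r$ given $L$.
\item[(ii)] $J$ is a function of some report of order $r$ which is $C^1$ on the part of $\D$ in the relative interior of each $\Delta_A$.
\item[(iii)] $w$ is a polynomial of degree at most $r-1$.
\end{itemize}
\end{theorem}

\section{Examples and applications}\label{s5}

\subsection{Sen case}
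Here $HJ=\int_0^1\{2HG(Zt)-G(Zt)^2\}\,dt$ is quadratic, so $J$ is in the first family of Theorem \ref{t2}. Let $H_{ij}$ be the headcount of the union of subgroups $i$ and $j$. Expanding the square gives
\[
gd=\sum_{i<j}(p_i+p_j)^2\,\frac{H_{ij}}H\,gd_{ij}.
\]
This holds in particular for empirical distributions. The plug-in gap over the ten Senegalese regions of \cite{hl} is therefore an explicit combination of $45$ two-region gaps. By Theorem \ref{t3}, the Sen index is the only $J_w$ of order $2$ with $w(1)=0$ and $\psi(1)=1$.

\subsection{Shorrocks' case}
The index is itself quadratic, and
\[
gd=\sum_{i<j}p_ip_j\int_0^1\{G_i(Zt)-G_j(Zt)\}^2dt .
\]
This gives \eqref{pairgap}. No auxiliary statistic is needed.

\subsection{Kakwani case}
Haidara and Lo raise the question of the role of $k$. For exact recovery, Theorem \ref{t3} settles it. If $k$ is a positive integer, $H^kJ$ is a polynomial functional of degree $k+1$, and \eqref{mob} recovers it from unions of at most $k+1$ subgroups. Unions of at most $k$ subgroups do not suffice, whatever finite $C^1$ report is used. If $k>0$ is not an integer, no finite order is possible.

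\subsection{Other indices}
The first family of Corollary \ref{cor} contains the Gini coefficient, with $\varphi=|x-y|/2$, and all the generalized entropy indices. For a poverty index of ratio type, put $g(y)=(1-y/Z)_+$, $a=g(1+g)$ and $b=1+g$. The index $a(G)/b(G)$ is a mean poverty gap in which poorer people count more. It has order $2$ with $d=0$.

\section{Proofs}\label{s6}

Call a finite set $A\subset X$ \emph{admissible} if $L(A)$ affinely spans $\R^d$. When (HM) is assumed, we also require that $A$ contain the support of $e$. The relative interior $\Omega_A$ of $\Delta_A$ then lies in $\D$. Let $V_A$ be the space of signed measures of mass zero on $A$, and let $V=\bigcup_AV_A$.

\begin{lemma}\label{rep}
Let $T$ be a report of order $r$ with $m$ coordinates.

(a) The values of $T$ at the mixtures $\sum k_iG_i/\sum k_i$, with integers $k_i\ge0$ and $1\le\sum k_i\le r$, determine $T(\sum t_iG_i)$ for every rational probability vector $t$. If $T$ is continuous on simplices, this holds for every $t$. In that case, for $r=K=2$, the midpoint may be replaced by the mixture with any fixed weights $1-s,s\in(0,1)$.

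(b) Let $J$ be a function of $T$, and let $J$ and $T$ be $C^1$ on $\Omega_A$. At each point of $\Omega_A^K$, the differentials of all the maps $(G_1,\dots,G_K)\mapsto J(\sum t_iG_i)$ span a space of dimension at most
\[
M_K=m\binom{K+r+1}{r}=O(K^r).
\]
Here $J$ may be vector-valued. Under (HA), with $J=T$, the mixtures may also involve one more distribution $F_0\in\D\cap\Delta_A$, held fixed.
\end{lemma}

\begin{proof}
(a) Apply the definition to $n_i$ copies of each $G_i$, all of equal size. For the last assertion, give the copies of $G_1$ and $G_2$ sizes proportional to $1-s$ and $s$. In both cases the resulting mixtures are dense.

(b) The values listed in (a) form a $C^1$ map $\Theta$ on $\Omega_A^K$ with at most $M_K$ coordinates, even when $F_0$ is included. For rational $t$, our maps are constant on the fibres of $\Theta$. On the dense open set where $\Theta$ has locally constant rank, their differentials therefore lie in the span of $d\Theta$. By continuity this holds for all $t$. An upper bound on rank passes from a dense set to its closure.
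\end{proof}

\subsection{Proof of Theorem \ref{t1}}
For a real vector space $E$, let $\cR(E)$ be the graded algebra of polynomial functions on $E$. Its part of degree $j$ consists of the diagonals of $j$-linear forms. Let $\cR_+$ be the ideal of elements without constant term, and $\cR_+^2$ the set of finite sums of products of two such elements.

Choose homogeneous elements of $\cR(V)$ forming a basis of $\cR_+/\cR_+^2$, and call them \emph{generators}. They generate $\cR(V)$, by induction on the degree. By Lemma \ref{free} below, they are algebraically independent.

We will use the following observation.

\medskip
\noindent$(*)$ \emph{Finitely many algebraically independent elements of $\cR(V^K)$ have independent differentials at a generic point of $V_A^K$, for all large enough $A$.}
\medskip

\noindent Indeed, the relations among their restrictions to $V_A^K$ form a prime ideal in a fixed polynomial ring with finitely many variables. These ideals decrease with $A$, and their intersection is zero. Chains of prime ideals have bounded length, so the ideal is zero for large $A$. The Jacobian criterion gives $(*)$.

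\emph{Step 1: a rank bound for Taylor coefficients.}
Fix $F_0\in\D$ and expand each coordinate of $T(F_0+v)$ at $v=0$. The expansions on the spaces $V_A$ are compatible, so their homogeneous terms form a family $\mathcal F\subset\cR(V)$.

Apply Lemma \ref{rep}(b) with $G_i=F_0+v_i\in\Omega_A$. The differentials in $(v_1,\dots,v_K)$ of the functions $T(F_0+\sum t_iv_i)$, for $t_i\ge0$ and $\sum t_i\le1$, span a space of dimension at most $M_K$. Their derivatives in $t$ at $t=0$ lie in the same space. Hence
\begin{equation}\label{rank}
\text{the coefficients in $t$ of all the forms }\tau\Big(\sum_{i\le K}t_iv_i\Big),\ \tau\in\mathcal F,
\end{equation}
have joint Jacobian rank at most $M_K$ on an open subset of $V_A^K$. They are polynomials, so the bound holds on all of $V_A^K$.

\emph{Step 2: only finitely many generators occur.}
By $(*)$ and the case $K=1$, the family $\mathcal F$ has finite transcendence degree. A maximal algebraically independent subfamily involves finitely many generators $g_1,\dots,g_s$. Every $\tau\in\mathcal F$ is algebraic over $\R[g_1,\dots,g_s]$. A polynomial involving another generator is transcendental over this ring, so
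\[
\mathcal F\subset\R[g_1,\dots,g_s].
\]

\emph{Step 3: these generators have degree at most $r$.}
Consider one of them, say $g_1$, of degree $q$. Choose $\tau=\Phi(g_1,\dots,g_s)\in\mathcal F$ with $\partial_1\Phi\ne0$. Write
\[
\gamma_j(t)=g_j\Big(\sum_{i\le K}t_iv_i\Big)=\sum_\kappa t^\kappa g_{j,\kappa}(v_1,\dots,v_K),\qquad|\kappa|=\deg g_j .
\]
The $g_{j,\kappa}$ are linearly independent modulo $\cR(V^K)_+^2$. To see this, split a relation into its multihomogeneous components, so that $\kappa$ is fixed, and put $v_1=\dots=v_K$. Each $g_{j,\kappa}$ becomes a positive multiple of $g_j$. We obtain a relation among the $g_j$ modulo $\cR(V)_+^2$, which must be trivial.

By Lemma \ref{free} and $(*)$, the map $(v_1,\dots,v_K)\mapsto(\gamma_1,\dots,\gamma_s)$ is a submersion at a generic point of $V_A^K$, for large $A$. Its target is the space of all $s$-tuples of forms of the given degrees in $t$. We can therefore vary $\gamma_1$ in the direction of any form $\dot\gamma$ of degree $q$, keeping the other $\gamma_j$ fixed. The corresponding derivative of $\tau(\sum t_iv_i)=\Phi(\gamma(t))$ is
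\[
\partial_1\Phi(\gamma(t))\,\dot\gamma(t).
\]
At a generic point the first factor is a nonzero polynomial in $t$, so this expression is injective in $\dot\gamma$. The rank bound for \eqref{rank} now gives
\[
\binom{K+q-1}{q}\le M_K=O(K^r)\qquad\text{for every }K .
\]
Thus $q\le r$.

\emph{Step 4: conclusion.}
Put $P_j(G)=g_j(G-F_0)$. Since $G-F_0=\int(\delta_y-F_0)\,dG(y)$, this is a polynomial functional of degree at most $r$. Suppose that $P_j(G)=P_j(G')$ for all $j$. Then $T(F_0+t(G-F_0))$ and $T(F_0+t(G'-F_0))$ have the same Taylor series at $t=0$. Both are analytic on $[0,1]$, so $T(G)=T(G')$.

For the converse in the last assertion, the report $(P_1,\dots,P_s)$ satisfies (HA) and has order $r$ by \eqref{mob}. \qed

\medskip
It remains to prove the lemma. Both the statement and the argument come from \cite{ess}; we include them for completeness.

\begin{lemma}\label{free}
Homogeneous elements of $\cR(E)_+$ that are linearly independent modulo $\cR_+^2$ are algebraically independent.
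\end{lemma}

\begin{proof}
Extend them to a set of generators. Suppose that there is a nontrivial weighted-homogeneous relation, and take one of least weighted degree. Let $g$ be a generator of largest degree occurring in it. Write it as $\sum_{i\le n}a_ig^i=0$, where $n\ge1$, $a_n\neq0$, and the $a_i$ do not involve $g$.

Let $\partial$ be a directional derivative. It lowers degrees, so $\partial g$ and the $\partial a_i$ can be written without $g$. The relation
\[
(\partial a_n)g^n+(na_n\partial g+\partial a_{n-1})g^{n-1}+\dots=0
\]
has smaller weighted degree, so its coefficients vanish. As $\partial$ is arbitrary, $a_n$ is constant, and it is nonzero by minimality. Then all derivatives of $na_ng+a_{n-1}$ vanish. This element is homogeneous of positive degree, so it is zero. That contradicts independence modulo $\cR_+^2$.
\end{proof}

\subsection{Proof of Theorem \ref{t2}}
\emph{Sufficiency.} The quadratic case follows from \eqref{mob}. In the ratio case, take two families with the same reports for $|S|\le2$, and apply \eqref{mob} to
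\[
f(S)=p_S^2\{a(G_S)b(G'_S)-a(G'_S)b(G_S)\}.
\]
It shows that the two global vectors $(a,b)$ are parallel. They do not point in opposite directions, since $(a,b)$ does not vanish on the convex set $\D$. So they give the same value of $R$.

\emph{Necessity.} A \emph{fibre} of $\Omega_A$ is a level set of $L$ in it. Put $W=V_A\cap\ker L$, and let $D$ denote the differential in the directions of $W$. A function $R$ \emph{represents} $J$ on $\Omega_A$ if it orders each fibre as $J$ does. By Lemma \ref{fin} below, $J$ is represented on every admissible $\Omega_A$ by a polynomial of degree at most $2$, or by a ratio $a/b$ of affine functions with $b>0$. We must glue these representations.

First, a representation extends to the closure of each fibre. In the ratio case, $a$ and $b$ have no common zero $z_0$ there. Otherwise $R$, and hence $J$, would be constant on each segment from $z_0$ into the fibre. By continuity $J$ would be constant on the fibre, contrary to (HM). So in both cases $R$ is continuous on the closed fibre, with values in $[-\infty,\infty]$. The increasing homeomorphism relating $J$ and $R$ extends to the closures of their ranges.

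In particular, a representation on $\Omega_A$ restricts to one on $\Omega_{A'}$ for admissible $A'\subset A$. A denominator stays positive there, since it is nonnegative, affine and, by (HM), not identically zero. Also, any two elements of $\D$ with the same value of $L$ lie in one closed fibre when $A$ is large.

Next we prove uniqueness, using an elementary fact.

\medskip
\noindent(F1) \emph{Let $N,N'$ be affine vector-valued maps on a convex set, with $N'(z)=c(z)N(z)$ for scalars $c(z)$. If $N$ is nowhere zero and its values do not lie in one line through $0$, then $c$ is constant.}
\medskip

\noindent Indeed, if $N(z)$ and $N(z')$ are independent, evaluation at the midpoint gives $c(z)=c(z')$. Other pairs are compared through a third point.

To a representation attach the affine map $N=DR$, or $N=b\,Da-a\,Db$ for a ratio. The affine function $N(z)(e)$ is nonnegative and not identically zero, so it is positive on $\Omega_A$. Call $A$ \emph{flat} if an affine function represents $J$ on $\Omega_A$. If $A$ is not flat, the values of $N$ do not lie in a line through $0$. Two representations have the same level hypersurfaces in each fibre, so by (F1) their maps $N$ are proportional. Therefore:
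\begin{itemize}
\item two polynomial representations satisfy $R'=cR+q(L)$, where $c>0$ and $q$ is a polynomial of degree at most $2$;
\item two ratio representations have the same space $\operatorname{span}\{a,b\}$, since this is the span of the components of $N$.
\end{itemize}

There are now three cases.

If every $A$ is flat, normalize the affine representations by $DR(e)=1$. Their differentials agree and define a linear form on $V\cap\ker L$. Any linear extension to finitely supported measures represents $J$ on $\D$.

Suppose that some $A_0$ is not flat and that every $A$ has a polynomial representation. For $A\supset A_0$, exactly one such representation extends a given one on $A_0$. These are compatible, and polarization gives the kernel $\varphi$.

Finally, suppose that some $A_0$ has no polynomial representation. Then every $A\supset A_0$ has a ratio representation, and the planes $\operatorname{span}\{a,b\}\subset\R^A$ restrict isomorphically onto one another. They define a plane of functions on $X$, with a basis $(a,b)$ that has no common zero on $\D$. The image of $\D$ under $(a,b)$ is convex and omits $0$. After a change of basis we thus have $b\ge0$ on $\D$, and so $b>0$ on each $\Omega_A$. There $a/b$ or $-a/b$ represents $J$, and the sign is fixed by $A_0$. \qed

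\begin{lemma}\label{fin}
Let $J$ satisfy (HC) and (HM) and have order $2$ given $L$. For admissible $A$, $J$ is represented on $\Omega=\Omega_A$ by a polynomial of degree at most $2$, or by a ratio of affine functions with positive denominator.
\end{lemma}

\begin{proof}
We use two more elementary facts.

\medskip
\noindent(F2) \emph{Suppose that a continuous function on an open convex set takes both signs, and that its zero set is convex with empty interior. Then the zero set is a hyperplane section, and the signs on its two sides are opposite.} Indeed, the zero set lies in a hyperplane, and the sign is constant on each side. The two signs must differ, so the function vanishes on the whole section.

\medskip
\noindent(F3) \emph{A continuous $R$ represents $J$ if it is strictly increasing along $e$ and constant on each level set of $(J,L)$.} Indeed, on a fibre $R$ is then a locally strictly increasing function of $J$, and $J$ ranges over an interval.
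\medskip

A \emph{chord} is a segment $[F,G]$ in one fibre with $J(F)=J(G)$. Apply Lemma \ref{rep}(a) to the pairs $(F,G)$ and $(G,F)$. It shows that $J$ is symmetric about the midpoint of every chord; this is the strong mixture symmetry of \cite{ces91}. Comparison with $(F,F)$ shows that $J$ is constant on the chord if it takes the value $J(F)$ at an interior point. Call a chord \emph{proper} if $J$ is not constant on it.

\medskip
\noindent\textbf{Case A: there is a proper chord.}

\emph{Step 1: every proper chord gives a reflection.}
Let $[F,G]$ be proper, with midpoint $M$. Put
\[
\rho(z)=J\Big(\frac{F+z}2\Big)-J\Big(\frac{G+z}2\Big),\qquad B=\{z\in\Omega:\rho(z)=0\}.
\]
Then $\rho(F)=-\rho(G)\ne0$ and $M\in B$. Apply Lemma \ref{rep}(a) to $(F,G,z,z')$ and $(G,F,z,z')$, with $z,z'\in B$. It shows that $B$ is convex and that
\begin{equation}\label{swap}
J(\alpha F+\beta G+\gamma z)=J(\beta F+\alpha G+\gamma z)
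\end{equation}
for all $z\in B$ and all probability vectors $(\alpha,\beta,\gamma)$.

Suppose that $z$ is interior to $B$, and let $\alpha,\beta,\gamma>0$. For small $t$, replace $(\alpha,\beta,z)$ by $(\alpha+\gamma t,\beta-\gamma t,z+t(G-F))$. The point on the left of \eqref{swap} is unchanged, while the point on the right moves by $2\gamma t(G-F)$. So $J$ is constant on $(1-\gamma)[F,G]+\gamma z$. Letting $\gamma\to0$ contradicts properness.

By (F2), $B=\Omega\cap\{\ell=0\}$ for an affine function $\ell$. Put $v=G-M$ and normalize by $d\ell(v)=1$. By \eqref{swap}, the reflection $\sigma(z)=z-2\ell(z)v$ preserves $J$ on
\[
\Gamma=\operatorname{int}\operatorname{conv}(\{F,G\}\cup B).
\]
This open subset of $\Omega$ is invariant under $\sigma$ and contains the open chord.

\emph{Step 2: nearby reflections give flows.}
Start from a proper chord with midpoint $M$. Choose a level strictly between $J(M)$ and the value at its ends. This level is attained on each side of $M$, and only once on each side, since a third point would make $J$ constant on a segment through $M$. Apply Step 1 to the resulting subchord $[F,G]$.

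Fix $u\in W\cap\ker d\ell$. For small $\varepsilon>0$, the intermediate value theorem gives a proper chord of the same level through $M$, with direction $v+\varepsilon u$. It tends to $[F,G]$. Write its reflection as
\[
\sigma_\varepsilon(z)=z-2\ell_\varepsilon(z)(v+\varepsilon u),\qquad d\ell_\varepsilon(v+\varepsilon u)=1 .
\]
Since $\rho_\varepsilon\to\rho$ pointwise, any limit of $\ell_\varepsilon/\|\ell_\varepsilon\|$ weakly separates the two sides of $B$ and is a multiple of $\ell$. Hence $\ell_\varepsilon\to\ell$. Each point of $\Gamma$ is interior to the convex hull of $F$, $G$ and finitely many points of $B$. It follows that each compact subset of $\Gamma$ lies in $\Gamma_\varepsilon$ for small $\varepsilon$. Thus $\sigma_\varepsilon\sigma$ preserves $J$ on any given compact subset of $\Gamma$ when $\varepsilon$ is small. Moreover,
\[
\sigma_\varepsilon\sigma(z)-z=-2\varepsilon\,\ell_\varepsilon(\sigma z)\,u-2(\ell_\varepsilon-\ell)(\sigma z)\,v .
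\]
Divide by $2\eta$, where $\eta=\varepsilon+\|\ell_\varepsilon-\ell\|$. Along a subsequence we obtain an affine vector field
\[
\xi(z)=\kappa\,\ell(z)u-c(z)v,\qquad(\kappa,c)\ne(0,0).
\]
Here $dc(v)=\lim\varepsilon\,d\ell_\varepsilon(u)/\eta=0$. The iterates of $\sigma_\varepsilon\sigma$ are Euler approximations, with step $2\eta$, of the flow of $\xi$. So $J$ is constant along the integral curves of $\xi$ in $\Gamma$.

If $\kappa=0$, then $J$ is constant along $v$ on the dense set $\{c\ne0\}$. By continuity it is constant on the chord, which is false. We may therefore rescale to $\kappa=1$.

\emph{Step 3: a local quadratic.}
Take affine coordinates $(x,y_1,\dots,y_n,\lambda)$ centred at $M$. Here $x=\ell$, $\lambda=L-L(M)$, $\partial_x=v$, and the $\partial_{y_j}$ form a basis of $W\cap\ker d\ell$. By Step 2, $J$ is constant in $\Gamma$ along fields
\[
x\,\partial_{y_j}-c_j(y,\lambda)\,\partial_x,\qquad c_j\text{ affine}.
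\]
Some $c_j$ is not identically zero. Otherwise, near $M$, $J$ would be independent of $y$ and even in $x$. This would give $J(M+te)=J(M-te)$, contrary to (HM).

On $\{x>0\}$ put $s=x^2/2$. The fields are multiples of $\partial_{y_j}-c_j\partial_s$. Following them around a small rectangle in the $(y_i,y_j)$-plane changes only $s$. Up to sign, the change is the area times the constant $\partial_ic_j-\partial_jc_i$. If this constant were nonzero, $J$ would be locally independent of $s$, and so constant on $[M,G]$. Hence $c_j=\partial q/\partial y_j$ for a polynomial $q(y,\lambda)$ of degree at most $2$. Put
\[
Q=x^2/2+q(y,\lambda).
\]
In the coordinates $(Q,y,\lambda)$, the fields are multiples of the $\partial_{y_j}$. So $J=h(Q,\lambda)$ on a small coordinate box $U$. By (HM), $h(\cdot,\lambda)$ is locally strictly monotone, and thus injective.

Finally, $DQ=(x,c_1,\dots,c_n)$. Its values on $U$ are not all parallel. Its zero set $\mathcal C$ is empty or has codimension at least $2$.

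\emph{Step 4: continuation to $\Omega$.}
Let $G_0\in\Omega\setminus\mathcal C$. Choose $F_0\in U$ such that $DQ(F_0)$ and $DQ(G_0)$ are independent. Choose $t_0\in(0,1)$ such that $(1-t)F_0+tG_0\in U$ for $0\le t\le t_0$. Because $DQ$ is affine, the map
\[
F\longmapsto\big(Q(F),\,Q((1-t_0)F+t_0G)\big)
\]
on the fibre of $F_0$ is a submersion at $F_0$ when $G=G_0$. By the implicit function theorem, for each $G$ near $G_0$ there is $F(G)$ near $F_0$ in that fibre for which both values are the same as for $(F_0,G_0)$.

Let $G,G'$ be near $G_0$, with equal values of $(J,L)$. Lemma \ref{rep}(a) applies to $(F(G),G)$ and $(F(G'),G')$, with the weights $1-t_0,t_0$. So $J$ agrees at corresponding points of the two segments. For $t\le t_0$ these points lie in $U$, so $Q$ agrees there too. Since $Q$ is a polynomial along each segment, $Q(G)=Q(G')$. We have proved that
\begin{equation}\label{local}
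Q\text{ is a function of }(J,L)\text{ near each point of }\Omega\setminus\mathcal C .
\end{equation}

Suppose that $\partial_eQ(G_0)=0$ at such a point. Then $Q(G_0+te)-Q(G_0)$ is a multiple of $t^2$. Each nearby point of the fibre has the same value of $J$ as some $G_0+te$ with $t$ small. By \eqref{local}, $Q$ has a local extremum on the fibre at $G_0$, which is impossible outside $\mathcal C$.

The zeros in $\Omega$ of the affine function $\partial_eQ$ thus lie in $\mathcal C$. By the bound on codimension, there are none. So $\mathcal C$ misses $\Omega$, and after a change of sign $\partial_eQ>0$ on $\Omega$.

On any chord, $J$ is symmetric about the midpoint. By \eqref{local}, $Q$ is symmetric near the midpoint, and hence on the whole chord. Thus $Q$ is constant on each level set of $(J,L)$. By (F3), it represents $J$.

\medskip
\noindent\textbf{Case B: there is no proper chord.}

\emph{Step 1: the normal field.}
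The level sets of $J$ in a fibre are now convex. By (HM) and (F2), the one through $z$ is $\Omega\cap(z+\ker n(z))$, for a unique linear form $n(z)$ on $W$ with $n(z)(e)=1$. The map $n$ is continuous, because a limit of level hyperplanes is contained in a level set.

For any segment $[F,G]\subset\Omega$, put $n_t=n((1-t)F+tG)$. Apply Lemma \ref{rep}(a) to $(F,G)$ and $(F+u,G+u')$, with $u,u'\in W$ small. It gives
\[
n_0(u)=n_1(u')=n_{1/2}(u+u')=0\quad\Longrightarrow\quad n_t((1-t)u+tu')=0 .
\]
So the last linear form in $(u,u')$ is a combination of the first three. Evaluating at $e$ eliminates two coefficients. For some $\gamma=\gamma(t)$ we get
\[
(1-t)(n_t-n_0)=\gamma(n_{1/2}-n_0),\qquad t(n_1-n_t)=\gamma(n_1-n_{1/2}).
\]
Divide by $1-t$ and by $t$, and add. If $n_0=n_1$, this forces $n_t=n_0$ for $t\neq1/2$, and so for all $t$. If $n_0\ne n_1$, any $t\ne1/2$ shows that $n_{1/2}=(1-\theta)n_0+\theta n_1$ for some $\theta$. Solving for $\gamma$ then gives
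\begin{equation}\label{frac}
n_t=\frac{(1-\theta)(1-t)\,n_0+\theta t\,n_1}{(1-\theta)(1-t)+\theta t}.
\end{equation}
Continuity on $[0,1]$ forces $0<\theta<1$.

\emph{Step 2: a common denominator.}
Let $f=n(\cdot)(u)$ be a nonconstant component of $n$. It is fractional linear on every segment, so its level sets are convex and have empty interior. Take a segment on which $f$ is strictly monotone, and two values $c_1,c_2$ attained inside it. By (F2), their level sets are hyperplane sections $\{\ell_1=0\}$ and $\{\ell_2=0\}$. The function
\[
\frac{(f-c_1)\,\ell_2}{(f-c_2)\,\ell_1}
\]
is constant on each line that meets both sections. Indeed, it is a quotient of two fractional linear functions with the same zero and the same pole. This applies to all lines near the chosen one, so the function is constant on an open set.

Hence $bf=a$ on that set, with $a,b$ affine and $b\not\equiv0$. The identity extends along segments to $\Omega$. If $b$ vanished somewhere in $\Omega$, then $a$ would be a multiple of $b$ and $f$ would be constant. So we may take $b>0$.

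By \eqref{frac}, $b(G)/b(F)=\theta/(1-\theta)$ whenever $f(F)\ne f(G)$, and such pairs form a dense open set. All nonconstant components therefore have proportional denominators. Thus $N=bn$ is affine. If $n$ is constant, take $b=1$.

\emph{Step 3: integration.}
Suppose first that $n$ is constant on every fibre. For a nonconstant component $a/b$, the identity $b\,Da=a\,Db$ forces $Db=0$. So $N$ is constant on fibres. Fix $z_0\in\Omega$ and a projection $\pi$ of $V_A$ onto $W$. The polynomial $R(z)=N(z)(\pi(z-z_0))$ has degree at most $2$ and satisfies $DR=N$. By (F3), it represents $J$.

Otherwise, some component $f=a/b$ is not constant on some fibre. Since $n$ is constant on each level set of $(J,L)$, so is $f$. Hence $b\,Da-a\,Db$ is everywhere a multiple of $N$. By (F1) the multiple is a constant, and it is not zero. By (F3), $f$ or $-f$ represents $J$.
\end{proof}

\subsection{Proof of Corollary \ref{cor}}
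Each listed expression is a function of the mean $\mu$ and of a quadratic functional or ratio, and it is injective in the latter. This proves sufficiency.

Conversely, apply Theorem \ref{t2} with $e=\delta_1-2\delta_2+\delta_3$, and take $R$ as constructed in its proof. We first check that the kernels are continuous. On an admissible $\Omega_A$, the map $(J,\mu)$ is open by (HM). So $R$ is a continuous function of $(J,\mu)$ on its open image. For $F\in\Omega_A$ and small $t,t'$, it follows that
\[
R((1-t-t')F+t\delta_x+t'\delta_y)
\]
is locally continuous in $(x,y)$. In the quadratic case, the coefficients in $t,t'$ recover $\varphi(x,y)$. In the ratio case, two choices of $F$ with different values of $R$ give two independent linear equations for $(a(x),b(x))$, with continuous coefficients.

Let $R_s(G)$ be the value of $R$ after all incomes are multiplied by $s$. By scale invariance, $R_s$ also represents $J$. In the flat and quadratic cases, uniqueness gives $R_s=c(s)R+q_s(\mu)$ with $\deg q_s\le2$. The function $c$ is positive, continuous and multiplicative, so $c(s)=s^\alpha$. This is the stated condition on $\varphi$.

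In the ratio case, $\operatorname{span}\{a,b\}$ is invariant under dilations. In the variable $\log x$, it is a translation-invariant plane of continuous functions. Such a plane is the solution space of a second-order differential equation with constant coefficients. It contains the nonnegative function $b\neq0$, so the characteristic roots are real. It is therefore spanned by $x^\alpha,x^\beta$ or by $x^\alpha,x^\alpha\log x$.

In all cases, rescaling $G$ to mean one gives the stated form. \qed

\subsection{Proof of Theorem \ref{t3}}
Under (iii), $H^{r-1}J_w$ and $J_w^*$ are polynomial functionals of degree at most $r$, so (i) follows from \eqref{mob}. Since $w$ is continuous, (i) implies (ii).

Assume (ii) for $J_w$. Let $A=\{Zj/N:0\le j\le N\}\cup\{2Z\}$, and take $K$ distributions in $\Omega_A$ with the same headcount $H$. For $0\le j<N$, put
\[
x_j=\big(G_i(Zj/N)/H\big)_{i\le K}\in(0,1)^K .
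\]
Every chain that increases strictly in each coordinate arises in this way, and
\[
J_w\Big(\sum_it_iG_i\Big)=\frac HN\sum_j\psi(t\cdot x_j).
\]
Differentiate in the coordinates of the $x_j$ and use Lemma \ref{rep}(b). Since row rank equals column rank,
\begin{equation}\label{chain}
\dim\operatorname{span}\{t\mapsto t_i\,w(t\cdot x_j)\}_{i,j}\le M_K,
\end{equation}
whatever the length of the chain. By continuity this also holds for weakly increasing chains.

Take $K=2$ and the chain $(\tau,\tau+\frac12)$, $0<\tau<\frac12$. The functions $y\mapsto w(\tau+y/2)$ on $[0,1]$ then span a finite-dimensional space. Their smooth averages in $\tau$ are smooth and are dense in this space, so all its elements are smooth. Differentiating in $\tau$ shows that the space is stable under $d/dy$. Hence $w$ satisfies a linear differential equation with constant coefficients, and is an exponential polynomial.

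Next take the chain $(\frac12,\frac12+\tau)$. The functions $y\mapsto w(\frac12+\tau y)$ also span a finite-dimensional space. A nonzero exponent in $w$ would give infinitely many distinct exponents in this space. So $w$ is a polynomial. We may assume that it is nonzero, of degree $q$.

For general $K$, the span of the functions $t\mapsto w(t\cdot x)$, $x\in\R^K$, contains every $(t\cdot x)^q$. It therefore contains all forms of degree $q$. Strict chains form an open set, so a long generic chain gives the whole span. The space in \eqref{chain} then contains all forms of degree $q+1$, and
\[
\binom{K+q}{q+1}\le M_K=O(K^r)\qquad\text{for every }K.
\]
Thus $q\le r-1$. For $J_w^*$, the same argument applies to $s\mapsto w(Hs)$, for every $H<1$. \qed

\section{Conclusion}\label{s7}

Decomposability is the first level of a hierarchy. For analytic reports, level $r$ consists exactly of the indices built from finitely many polynomial functionals of degree at most $r$. The Sen, Shorrocks and Gini indices lie at the second level. The Kakwani indices with integer parameter reach every higher level, and the others lie outside the hierarchy.

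Two questions remain open here. Our proof of Theorem \ref{t1} does not bound the number of functionals in terms of $m$ and $r$. We also have no explicit list, like that of Theorem \ref{t2}, of the continuous monotone indices of order $r\ge3$.

\section{Appendix: analyticity cannot be replaced by smoothness}\label{s8}

Let $X=[0,1]$ and $d=0$. Put $\langle F,G\rangle=\sum_xF\{x\}G\{x\}$ and $Q(G)=\langle G,G\rangle$. If $Q(G)>0.99$, then $G$ has a unique atom $x(G)$ of mass greater than $0.99$. Let $\chi$ be a smooth function that vanishes on $(-\infty,0.99]$ and is positive elsewhere. The report
\[
T(G)=\big(Q(G),\ \chi(Q(G))\,x(G)\big),
\]
whose second coordinate is zero when $Q(G)\le0.99$, is $C^\infty$ on every simplex.

It has order $2$. The reports of subgroups and pairs give all the $\langle G_i,G_j\rangle$, and hence $Q(G)$ and the $\langle G_i,G\rangle$. Suppose that $Q(G)>0.99$. Choose $i$ with $\langle G_i,G\rangle\ge Q(G)$, which exists by averaging. The Cauchy--Schwarz inequality gives $Q(G_i)\ge Q(G)$. Moreover $x(G_i)=x(G)$, since otherwise $\langle G_i,G\rangle<0.02$. So $x(G)$ can be read from $T(G_i)$.

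Suppose that $T$ were a function of a vector $P=(P_1,\dots,P_s)$ of polynomial functionals, of any degrees. Let $\mathcal Y\subset\R^s$ be the real Zariski closure of $P(\D)$. By the argument for $(*)$, it is the Zariski closure of $P(\Omega_A)$ for all large $A$. At a dense set of points of $\Omega_A$, the map $P$ is then a submersion into the smooth part of $\mathcal Y$. So for each $x$, the image of $\{G:G\{x\}>0.999\}$ contains a nonempty relatively open subset of $\mathcal Y$. These images are pairwise disjoint, because $T$ determines $x$ on them. But a subspace of $\R^s$ cannot contain uncountably many disjoint nonempty open sets.

\end{document}
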